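# Fast Convergence of High-SNR Analog Federated Learning under Exchangeable Fading with Arbitrary Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study federated learning over a noisy fading multiple access channel, where only devices with strong channels transmit and the server receives their sum. The best known accelerated rates need the selected devices to be redrawn independently, which fails when the fading has memory. We assume instead that the selection process is exchangeable across devices and independent of the data. Its dependence over time is arbitrary and unknown.

Consider $N$ smooth convex losses in dimension $d$, with a strongly convex average and condition number $\kappa$. At polynomially large signal-to-noise ratio, we give an uncoded algorithm that converges linearly to a noise floor. Suppose that any $\tau(m)$ consecutive rounds select at least $m$ distinct devices. Then each halving of the error bound takes
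$$\max_{1\le m\le N}\ \tau(m)\max\{1,\sqrt{\kappa/m}\}$$
rounds, up to a factor subpolynomial in $N$, $\kappa$, $d$ and the number of halvings. When the waiting times are regular, a lower bound for randomized first-order algorithms with bounded queries, in polynomial dimension, matches this rate up to such a factor. In particular, cycling forever through one random permutation attains the optimal finite-sum complexity $N+\sqrt{N\kappa}$ up to a subpolynomial factor.

## I. Introduction

Over-the-air computation (AirComp) lets a server obtain the sum of many local updates in one channel block [3]. Xia et al. [1] combined it with FedSplit [2] and threshold-based device selection, aiming to keep a round complexity of order $\sqrt\kappa$ on ill-conditioned problems. Their analysis treats each selected set as a uniform sample that is independent of the current local models.

Real fading persists. A device that is strong now was probably strong before, so it has already influenced the point at which its loss is evaluated. We ask how much of the accelerated rate survives this dependence.

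With $B$ devices drawn independently in each round, accelerated variance reduction needs $O(\sqrt\kappa+\sqrt{N\kappa}/B+N/B)$ rounds per halving of the error [4]. See [5] for lower bounds and [6] for a federated method. Results for dependent selection are weaker. Methods for arbitrary availability or mobile wireless networks give sublinear rates with stochastic gradients [7], [8]. For Markovian sampling, the accelerated complexity in [9] is multiplied by the mixing time.

Even one random permutation, repeated forever, is difficult. Shamir [10] treats least squares with $N$ large compared with $\kappa$, and the bounds for general losses in [11] are unaccelerated. To our knowledge, the best guarantee for general losses in this model was the full-gradient bound $N\sqrt\kappa$, which deterministic methods cannot improve in high dimension [5].

We show that under exchangeable selection the rate is governed by how quickly distinct devices appear. A stretch of rounds containing $m$ distinct devices is assigned the weight
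$$\omega(m)=\min\{1,\sqrt{m/\kappa}\}.$$

- **Upper bound (Theorem 1).** At polynomially large SNR, stretches of subpolynomial total weight suffice for each halving of the error, down to a noise floor. No mixing or stationarity is needed.
- **Lower bound (Theorem 2).** In high dimension, no first-order algorithm with bounded queries gains more than $\omega(m)$ in log-accuracy from such a stretch, up to logarithms, if the stretch omits a constant fraction of the devices.

The closest technique is due to Jin et al. [12]. They reuse random samples across subproblems by solving each subproblem very accurately with exact full gradients, then hiding the remaining dependence with a small perturbation. We borrow this masking step. Two further ideas are needed here.

First, exact gradients require hearing every device, so they are too rare to protect small batches. We give a recursion that removes the dependence on small batches using only inexact measurements, each taken once. Second, fading does not allow sampling with replacement. We therefore measure every error against a reserve of unused devices, and update local memory only on that reserve.

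We also use the accelerated proximal point method [13], [14], gradient differences at nested batch sizes [15], and stored local gradients [16]. The lower bound adapts the chain constructions of [5], [17]. The convergence theorem of [1] is not used.

*Notations:* $\|\cdot\|$ is the Euclidean norm, and $[\![X]\!]=(\mathbb E\|X\|^2)^{1/2}$. The letter $C$ denotes absolute constants.

## II. System Model and Problem Formulation

### A. Federated Optimization

Device $n\in\mathcal N=\{1,\dots,N\}$ holds a convex $L$-smooth loss $f_n:\mathbb R^d\to\mathbb R$. The server seeks the minimizer $\theta^*$ of
$$F=\frac1N\sum_{n=1}^Nf_n,$$
which is $\mu$-strongly convex. We write $\kappa=L/\mu$.

### B. Communication Protocol

We use the channel model of [1]. The downlink is error-free and the channel states are known. In round $t$ the server receives
$$y^t=\sum_nh_n^ts_n^t+w^t,\qquad w^t\sim\mathcal{CN}(0,\sigma_w^2\mathbf I_d),\qquad\|s_n^t\|^2\le P_0 .$$
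Only devices in a selected set $\mathcal B^t\subseteq\{n:|h_n^t|\ge\gamma\}$ may transmit. Put $\mathsf{SNR}=\gamma^2P_0/(d\sigma_w^2)$.

A *window of size $m$* runs from a given round until $m$ distinct devices have been selected. The next window starts in the following round. A window of size $N$ is a *sweep*.

A *measurement* uses one window, a set $\mathcal C$ of devices, and vectors $v_n\in\mathbb R^d$ with a known bound $\|v_n\|\le A$. Each device of $\mathcal C$ transmits $\gamma\sqrt{P_0}\,v_n/(Ah_n^t)$ the first time it is selected in the window. These devices form the *batch* $\mathcal S$.

The server adds the real parts of the at most $|\mathcal S|$ blocks used and rescales. It then adds Gaussian noise to bring the variance up to a fixed value, obtaining
$$\hat v=\frac1{|\mathcal S|}\sum_{n\in\mathcal S}v_n+\frac{A\,\zeta}{\sqrt{d\,|\mathcal S|\,\mathsf{SNR}}},\qquad\zeta\text{ standard Gaussian in }\mathbb R^d.\tag{1}$$
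An empty batch counts as a failure. If $A=0$, nobody transmits and $\hat v=0$.

### C. AirComp Based Multilevel Algorithm

A *move* takes an input $(x,b)$ and returns a point $x'$. Its *defect* for a convex function $\phi$ and a number $\lambda>0$ is
$$\xi=\nabla\phi(x')-\nabla\phi(x)+\lambda(x'-x)-b .$$
A move with zero defect is an exact proximal step.

**Parameters.** Let $I$ be the number of stages. Fix $\Theta\ge\max\{N,\kappa,d,I,\Theta_0\}$, where $\Theta_0$ is a large absolute constant. Set
$$q=(\ln\Theta)^{1/3},\quad c=\lceil e^{q^2}\rceil,\quad k=\lceil5q\rceil,\quad r=\lceil32\ln\Theta\rceil,\quad\delta=c^{-6},\quad\lambda_j=Lc^{6-j}.$$
Suppose first that $\min\{N,\kappa\}\ge c^9$. Let $J\ge1$ be the largest integer with $c^{J+8}\le\min\{N,\kappa\}$, and put $\bar\lambda=\lambda_J$.

**Algorithm 1.**

*Acceleration.* Given a move $\mathcal M$, the move $\mathrm{ACC}[\mathcal M,\lambda,\lambda',a](x,b)$ sets
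$$\rho=\lambda/\lambda',\quad\beta=\lambda-\lambda',\quad p=\lceil2\sqrt\rho\ln(1/a)\rceil,\quad x_0=x,\quad x_{-1}=y_0=x-b/\beta .$$
It returns $x_p$, where
$$y_i=x_{i-1}+\tfrac{\sqrt\rho-1}{\sqrt\rho+1}(x_{i-1}-x_{i-2}),\qquad x_i=\mathcal M\big(x_{i-1},\beta(y_i-y_{i-1})\big).$$

*Levels.* Let $\mathrm{MOVE}_0(x,b)=x+b/\lambda_0$. For $1\le j\le J$, a *leaf* is a call of
$$\mathrm{REF}_{j,0}=\mathrm{ACC}[\mathrm{MOVE}_{j-1},\lambda_{j-1},\lambda_j,6\delta].$$
For $i\ge1$, the move $\mathrm{REF}_{j,i}(x,b)$ has three steps.

1. Compute $x'=\mathrm{REF}_{j,i-1}(x,b)$.
2. Measure the vectors $\nabla f_n(x')-\nabla f_n(x)$ on one class of devices (defined below), with $A=L\|x'-x\|$, obtaining $\hat v$. This is a *level-$j$ measurement*. Its window has size $c^{j+8}$ if $j<J$, and size $N$ if $j=J$.
3. Return $\mathrm{REF}_{j,i-1}\big(x',\,b-\hat v-\lambda_j(x'-x)\big)$.

With a new standard Gaussian vector $\zeta$, define
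$$\mathrm{MOVE}_j(x,b)=\mathrm{REF}_{j,k}(x,b)+\frac{\delta\|b\|}{2\lambda_0\sqrt d}\,\zeta .\tag{2}$$

*Top level.* The move $\mathrm{SOLVE}(x,b)$ gives each device the anchor $z_n=x$ and runs $r$ epochs. Each epoch is as follows.

1. Partition the devices uniformly at random into $c$ labelled *classes* of size $\lfloor N/(2c)\rfloor$ and a *reserve* $\mathcal R$.
2. In one sweep, measure $\nabla f_n(z_n)-\nabla f_n(x)$ on all devices, obtaining $\hat u$. Set $x_0=x$.
3. For $i=0,\dots,r-1$, use one sweep to measure $\nabla f_n(x_i)-\nabla f_n(z_n)$ on one class, obtaining $\hat v$. Set
$$x_{i+1}=\mathrm{MOVE}_J\big(x_i,\ b-\hat u-\hat v-\bar\lambda(x_i-x)\big).$$
4. Set $z_n=x_r$ for $n\in\mathcal R$.

After the last epoch, it measures $\hat u$ again and returns $x+(b-\hat u)/\bar\lambda$. The measurements made directly by SOLVE use $A=2L\Theta^2\|b\|/\bar\lambda$. The algorithm aborts if some $\|x_i-x\|$ exceeds $\Theta^2\|b\|/\bar\lambda$, so the power constraint always holds.

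*Main loop.* For $i=0,\dots,I-1$, use one sweep to measure $\nabla f_n(\theta^i)$ on all devices, obtaining $\hat g$. Here $A=G+L\|\theta^i-\theta^0\|$, with $G$ as in Assumption 1. Set
$$\theta^{i+1}=\mathrm{ACC}[\mathrm{SOLVE},\bar\lambda,\mu/8,\Theta^{-7}](\theta^i,-\hat g).$$

**Use of the classes.** Within an epoch, classes are assigned to measurements by a fixed rule.

- The level-$J$ measurements and those in step 3 of the epoch all get distinct classes.
- Each level $j<J$ has its own separate supply of classes.
- The level-$j$ measurements inside one call of $\mathrm{MOVE}_{j+1}$ get distinct classes from that supply. The next such call reuses them.

This needs $O(J4^k\sqrt c\ln c+r2^k)$ classes, which is at most $c$ because $J\le q$.

**Small case.** If $\min\{N,\kappa\}<c^9$, put $\bar\lambda=2L$. Then SOLVE starts from $x_0=x$ and performs $r$ iterations $x_{i+1}=x+(b-\hat v)/\bar\lambda$. Here $\hat v$ measures $\nabla f_n(x_i)-\nabla f_n(x)$ on all devices in one sweep, with $A=L\|x_i-x\|$.

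*Remark 1:* The recursion REF does not make the defect negligible, since its measurements are inexact. It makes the output almost independent of how the leaves were computed. The perturbation in (2) hides the remaining dependence, so the devices used inside the leaves can be used again.

## III. Convergence Analysis

### A. Preliminaries

**Assumption 1.** The losses are fixed in advance, convex and $L$-smooth, and $F$ is $\mu$-strongly convex. The constants $L$, $\mu$ and a bound $G\ge\max_n\|\nabla f_n(\theta^0)\|$ are known.

**Assumption 2.** The process $(\mathcal B^t)_{t\ge1}$ is independent of the receiver noise and of the algorithm's random choices. Its law is unchanged when the devices are relabelled by any fixed permutation. Almost surely, every device is selected infinitely often.

The relabelling condition holds for threshold selection whenever the devices' fading trajectories are i.i.d., possibly conditionally on a common environment. It permits permanent random path losses. It excludes path losses that are tied to the data.

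### B. Main Results

**Theorem 1.** Let Assumptions 1 and 2 hold, let $\mathsf{SNR}\ge\Theta^{25}$, and put $\Gamma=\exp(C(\ln\Theta)^{2/3})$. Algorithm 1 uses a deterministic list of window sizes $m_1,\dots,m_K$ with
$$\sum_{i=1}^K\omega(m_i)\le\Gamma I .$$
For every $\eta\in(0,1)$, with probability at least $1-\eta-1/\Theta$ it does not fail and
$$F(\theta^I)-F(\theta^*)\le\frac{G^2}{\eta\mu}\left(4^{-I}+\frac{36\kappa^2}{N\,\mathsf{SNR}}\right).$$

*Proof.* See Appendix A. ∎

For the converse, a *$(Q,D)$-algorithm* is any randomized algorithm in which each device learns its loss through at most $Q$ value and gradient queries. All queries and the output have norm at most $D$. Selected devices may send arbitrary noiseless messages, all devices hear the server, and the selection sequence may be known in advance.

**Theorem 2.** Let $N,\kappa\ge2$, $\eta\in(0,1)$ and $m_1,\dots,m_K\in\{1,\dots,N\}$. Put
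$$\Lambda=C\ln(eN)\ln\frac{4K}\eta\ \sum_{i=1}^K\frac{N}{N-m_i+1}\,\omega(m_i).$$
Let $d$ exceed a fixed polynomial in $N,K,\kappa,D,e^\Lambda$ and $\ln(Q/\eta)$. Fix any selection process that is independent of the losses and of the algorithm's randomness, and any $(Q,D)$-algorithm.

Then there are $1$-strongly convex, $\kappa$-smooth losses with $\|\theta^*\|\le1$ for which the following event has probability at most $\eta$: the algorithm outputs a point at distance less than $e^{-\Lambda}/2$ from $\theta^*$ before consecutive windows of sizes $m_1,\dots,m_K$ are complete.

*Proof.* See Appendix B. ∎

**Corollary 1.** Suppose that any $\tau(m)$ consecutive rounds select at least $m$ distinct devices, where $\tau$ is nondecreasing. Put $T^*=\max_m\tau(m)/\omega(m)$ and $\bar m=\lceil3N/4\rceil$.

1. Under the hypotheses of Theorem 1, Algorithm 1 stops within $\Gamma IT^*$ rounds.
2. Let $N,\kappa\ge2$, and suppose that the waiting times are *$\chi$-regular*: $\tau(N)\le\chi\tau(\bar m)$, and for all $K$ and $m\le\bar m$ the first $K$ windows of size $m$ last at least $K\tau(m)/\chi$ rounds. Then, in dimension polynomial in $N,\kappa,D,\ln Q$, every $(Q,D)$-algorithm needs $\Omega\big(T^*/(\chi^2\ln2\kappa)\big)$ rounds to reach distance $N^{-C}$ with probability above $1/2$.

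*Proof.* For the first part, $\sum_i\tau(m_i)\le T^*\sum_i\omega(m_i)$. For the second, some $m\le\bar m$ has $\tau(m)/\omega(m)\ge T^*/\chi$. Apply Theorem 2 with $\eta=1/2$ to $K=\lceil1/(\omega(m)\ln2\kappa)\rceil$ windows of this size. Then $\Lambda=O(\ln N)$. ∎

*Remark 2:* The theorems can also be compared for irregular processes. Let $\kappa\ge N\ge2$, and suppose only that any $\chi\le\Theta$ consecutive windows of size $\bar m$ together contain every device. Replace each sweep in the list of Theorem 1 by $\chi$ such windows. The new list ends no earlier than the old one. For the condition number $\kappa'=\kappa(C\chi\Gamma I\ln^2\Theta)^2$ and $\eta=1/2$, it has $\Lambda\le1$. So in polynomial dimension, no $(Q,D)$-algorithm guarantees distance $1/6$ at condition number $\kappa'$ before Algorithm 1 finishes at condition number $\kappa$.

## IV. Examples

These examples are analytical, and the upper bounds use the hypotheses of Theorem 1.

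### A. One Random Permutation

Shuffle the devices once, then select $B\le N$ of them per round in this cyclic order forever. Here $\tau(m)=\lceil m/B\rceil$, the waiting times are $2$-regular, and
$$T^*\asymp\sqrt\kappa+\frac{\sqrt{N\kappa}}B+\frac NB .$$
This is the rate for independent sampling.

For $B=1$, each round evaluates at most two gradients of the scheduled loss. A single shuffle therefore gives finite-sum complexity $\Theta^{o(1)}(N+\sqrt{N\kappa})$ per stage. For $\kappa\ge N$, this improves on $N\sqrt\kappa$ by a factor $\sqrt N/\Theta^{o(1)}$.

### B. Stationary Fading with Arbitrary Memory

Let the devices' selection sequences be i.i.d. and stationary. Suppose that a device is selected within $\tau\le\Theta$ given consecutive rounds with probability at least $1-\Theta^{-5}$. By stationarity and a union bound, it is selected within $t\le\tau$ rounds with probability at least $t/(4\tau)$.

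Chernoff's bound then shows that
$$\tau(m)=\min\{\tau,\lceil C\tau m\ln\Theta/N\rceil\}$$
is valid throughout the first $\Theta^{2.6}$ rounds, with probability at least $1-1/\Theta$. On this event the algorithm stops within
$$\Theta^{o(1)}\,I\,\big(\sqrt\kappa+\tau+\tau\sqrt{\kappa/N}\big)$$
rounds. When $N\ge\min\{\kappa,\tau^2\}$, the outage duration $\tau$ is only added to $\sqrt\kappa$. Waiting for all devices at each accelerated step would multiply the two.

### C. A Permanent Strong Group

Let a random set of $B\le N/2$ devices always be selected, and let all devices be selected in rounds $\tau,2\tau,\dots$. The waiting times are $1$-regular, and
$$T^*\asymp\sqrt\kappa+\tau+\tau\sqrt{\kappa/B}.$$
Here an intermediate window size, $m=B+1$, can determine the rate.

## V. Conclusion

For exchangeable selection at high SNR, accelerated analog federated learning does not need independence between rounds. For regular waiting times, the time needed to hear $m$ distinct devices determines the round complexity up to a subpolynomial factor.

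The factor $\Gamma$ and the SNR exponent are not optimized, and they are too large for practical use. It remains open whether $\Gamma$ can be made polylogarithmic. The bounds also leave a gap when the last few devices take much longer to appear than the first three quarters.

## Appendix A: Proof of Theorem 1

We use throughout that $\Theta$ is large. Until the last step we ignore the abort rule and define every measurement by (1).

### 1. Acceleration

**Lemma 1.** Let $\phi$ be convex and differentiable, possibly random, and let $\lambda>\lambda'>0$. Suppose that in a run of $\mathrm{ACC}[\mathcal M,\lambda,\lambda',a](x,b)$, each call of $\mathcal M$, with second argument $b_i$, has a $(\phi,\lambda)$-defect satisfying $[\![\xi_i]\!]\le a[\![b_i]\!]$. If $43p\rho^2a\le1$, then the $(\phi,\lambda')$-defect of the output satisfies $[\![\xi]\!]\le43p\rho^2a[\![b]\!]$.

*Proof.* Let
$$H(z)=\phi(z)-\langle\nabla\phi(x)+b,z\rangle+\tfrac{\lambda'}2\|z-x\|^2,$$
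with minimizer $x^\circ$. Then $\xi=\nabla H(x_p)$. Put $\epsilon_i=\nabla H(x_i)+\beta(x_i-y_i)$. We have $\epsilon_0=0$ and $\epsilon_i-\epsilon_{i-1}=\xi_i$.

The envelope $M(y)=\min_z\{H(z)+\frac\beta2\|z-y\|^2\}$ is $\beta$-smooth and $(\beta/\rho)$-strongly convex, with minimizer $x^\circ$. Also $\nabla M(y_0)=-b$, and $x_i$ is within $\|\epsilon_i\|/\lambda$ of $y_i-\nabla M(y_i)/\beta$. Define
$$v_i^2=\beta\big(M(x_i)-M(x^\circ)\big)+\frac{\beta^2}{2\rho}\|\bar x_i-x^\circ\|^2,\qquad\bar x_i=x_{i-1}+\sqrt\rho\,(x_i-x_{i-1}),$$
with $\bar x_{-1}=x_{-1}$.

The standard potential inequality for Nesterov's method [18, Sec. 5] says that the exact step $x_i=y_i-\nabla M(y_i)/\beta$ gives $v_i^2\le(1-\rho^{-1/2})v_{i-1}^2$. Since $\sqrt{M-M(x^\circ)}$ is $\sqrt{\beta/2}$-Lipschitz, $v_i$ is $\beta$-Lipschitz in $x_i$. Hence
$$v_i\le\big(1-\tfrac1{2\sqrt\rho}\big)v_{i-1}+\|\epsilon_i\|,\qquad v_{-1}\le\sqrt\rho\,\|b\| .$$
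The point $y_{i+1}$ is a convex combination of $x_i$ and $\bar x_i$. So both $x_i$ and $y_{i+1}$ are within $\sqrt{2\rho}\,v_i/\beta$ of $x^\circ$.

Suppose that $[\![v_l]\!]\le2\sqrt\rho[\![b]\!]$ for $l<i$. Then $[\![b_l]\!]\le6\rho[\![b]\!]$ and $[\![\epsilon_l]\!]\le6p\rho a[\![b]\!]$ for $l\le i$. Consequently
$$[\![v_i]\!]\le\big(e^{-(i+1)/(2\sqrt\rho)}+12p\rho a\big)\sqrt\rho\,[\![b]\!],$$
which closes the induction. Now use $\|\xi\|\le\|\epsilon_p\|+\sqrt{2\rho}\,(v_p+v_{p-1})$. ∎

### 2. Sampling against the reserve

By Assumption 2, we may relabel the selection process by an independent uniform permutation and condition on the original process. The algorithm treats the labels symmetrically. We may therefore assume that all windows are deterministic and that device $n$ holds $f_{\pi(n)}$, where $\pi$ is a uniform permutation.

Let $F_{\mathcal S}$ be the average of the losses held by $\mathcal S$. At level $j$, write
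$$\Phi_{\mathcal S}(x)=\nabla F_{\mathcal S}(x)+\lambda_jx,\qquad\Phi=\Phi_{\mathcal R}.$$
Defects at level $j$ refer to $(F_{\mathcal R},\lambda_j)$.

Let $\Delta=\Phi_{\mathcal S}(x')-\Phi_{\mathcal S}(x)$. Monotonicity, cocoercivity and the inequality $\|u+v\|^2\ge4\langle u,v\rangle$ give
$$\lambda_j\|x'-x\|\le\|\Delta\|,\qquad\frac1{|\mathcal S|}\sum_{n\in\mathcal S}\|\nabla f_{\pi(n)}(x')-\nabla f_{\pi(n)}(x)\|^2\le\frac L{4\lambda_j}\|\Delta\|^2.\tag{3}$$

In Steps 2–4 we fix one epoch, its starting state and its partition. We assume that $\pi$ is uniform given these, and that every level-$j$ batch has at least $c^{j+6}$ devices. Steps 5 and 6 justify both assumptions.

Let $\mathcal U$ be a union of classes. A random vector is *$\mathcal U$-measurable* if it is a function of $\pi|_{\mathcal U}$ and of the Gaussian vectors drawn so far. Note that $\mathcal U$ is disjoint from $\mathcal R$, and that $\pi|_{\mathcal U}$ determines $F_{\mathcal N\setminus\mathcal U}$.

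**Lemma 2.** If $x,x'$ are $\mathcal U$-measurable, $\mathcal S\cap\mathcal U=\emptyset$ and $|\mathcal S|\ge c^{j+6}$, then
$$[\![(\Phi_{\mathcal S}-\Phi)(x')-(\Phi_{\mathcal S}-\Phi)(x)]\!]\le\delta\,[\![\Phi(x')-\Phi(x)]\!].$$

*Proof.* Condition on $\pi|_{\mathcal U}$ and the earlier noise. Each of $\mathcal S$ and $\mathcal R$ holds a uniform sample, without replacement, of the remaining losses. Both samples have size at least $c^{j+6}$.

Let $V$ be the average of $\|\nabla f(x')-\nabla f(x)\|^2$ over the remaining losses. The two sample means of these gradient differences have the same expectation, and each has variance at most $V/c^{j+6}$. The left side is therefore at most $2(\mathbb EV/c^{j+6})^{1/2}$.

The number $V$ is also the conditional expectation of the corresponding average over $\mathcal R$. By (3), $\mathbb EV\le\frac L{4\lambda_j}[\![\Phi(x')-\Phi(x)]\!]^2$. Finally, $L/(\lambda_jc^{j+6})=\delta^2$. ∎

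For a level-$j$ measurement between $x$ and $x'$, define its error by
$$e=\hat v+\lambda_j(x'-x)-\big(\Phi(x')-\Phi(x)\big).$$
Take two $\mathcal U$-measurable pairs, measured on the same batch outside $\mathcal U$ with the same new vector $\zeta$. Lemma 2, (3) and $L/\sqrt{|\mathcal S|\mathsf{SNR}}\le\delta\lambda_j$ give
$$[\![e-\tilde e]\!]\le2\delta\big([\![\Phi(x)-\Phi(\tilde x)]\!]+[\![\Phi(x')-\Phi(\tilde x')]\!]\big).\tag{4}$$
The choice $\tilde x=\tilde x'=x$ has $\tilde e=0$, so (4) also bounds $[\![e]\!]$.

The *exact leaf for $\mathcal U$* maps $(x,b)$ to the solution $x'$ of
$$\Phi_{\mathcal N\setminus\mathcal U}(x')=\Phi_{\mathcal N\setminus\mathcal U}(x)+b .$$
It is used only in the analysis, and it preserves $\mathcal U$-measurability. Define the *distance* between two inputs as $\Delta=[\![\Phi(x)-\Phi(\tilde x)]\!]+[\![b-\tilde b]\!]$.

For $\mathcal U$-measurable inputs, Lemma 2 with $\mathcal S=\mathcal N\setminus\mathcal U$ gives $[\![\xi-\tilde\xi]\!]\le\delta(2\Delta+[\![\xi-\tilde\xi]\!])$. Thus the exact leaf satisfies
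$$[\![\xi-\tilde\xi]\!]\le3\delta\Delta,\qquad[\![\xi]\!]\le3\delta[\![b]\!].\tag{5}$$
The second bound is the case $(\tilde x,\tilde b)=(x,0)$.

### 3. The recursion forgets its leaves

Put $\varepsilon=c^{-3}$, so that $\delta=\varepsilon^2$. Consider a run of $\mathrm{REF}_{j,k}$ whose leaves may be replaced by other rules. Number its leaves and measurements together in chronological order. Fix unions of classes $\mathcal U_0\subseteq\mathcal U_1\subseteq\cdots$. The run is *admissible* for this chain if:

- the input is $\mathcal U_0$-measurable, and the result of operation $l$ is $\mathcal U_l$-measurable;
- if operation $l$ is a measurement, its class lies in $\mathcal U_l\setminus\mathcal U_{l-1}$;
- each leaf satisfies $[\![\xi]\!]\le\varepsilon[\![b]\!]$ on the input it receives in this run.

**Lemma 3.** An admissible run has defect $[\![\xi]\!]\le5\delta[\![b]\!]$. Two admissible runs with the same input, chain and measurement noise have outputs $x',\tilde x'$ satisfying
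$$[\![\Phi(x')-\Phi(\tilde x')]\!]\le c^{-k}[\![b]\!].$$

*Proof.* Consider a call of depth $i\ge1$. Let $\xi_1,\xi_2$ be the defects of its two subcalls, $e$ its measurement error, and $b_1$ the second argument of the second subcall. Then
$$b_1=-\xi_1-e,\qquad\xi=\xi_2-e.\tag{6}$$

*Accuracy.* Suppose both subcalls have relative defect at most $\varepsilon$. By (4), $[\![e]\!]\le3\delta[\![b]\!]$. Hence
$$[\![b_1]\!]\le2\varepsilon[\![b]\!],\qquad[\![\xi]\!]\le5\delta[\![b]\!]\le\varepsilon[\![b]\!].\tag{7}$$
Induction proves the first claim.

*A reference procedure.* Replace the leaf at each position $l$ by the exact leaf for $\mathcal U_{l-1}$. Apply a depth-$i$ part of this procedure to two inputs at distance $\Delta$, both measurable at its starting position. We claim that
$$[\![\xi-\tilde\xi]\!]\le(2^{i+3}-5)\delta\Delta\le\varepsilon\Delta.\tag{8}$$
The last inequality holds because $2^{k+3}\le c^3$. The case $i=0$ is (5).

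For the inductive step, the $\Phi$-values of the intermediate points differ by at most $(1+\varepsilon)\Delta$. So (4) gives $[\![e-\tilde e]\!]\le5\delta\Delta$. By (6), the inputs of the second subcall are at distance at most $2\Delta$. The defects therefore differ by at most $2(2^{i+2}-5)\delta\Delta+5\delta\Delta$, which proves (8).

*Comparison.* Take a depth-$i$ part of an admissible run, with input $(x,b)$ and defect $\xi$. Let $\xi^*$ be the defect of the reference procedure on the same input. We claim that
$$[\![\xi-\xi^*]\!]\le t_i[\![b]\!],\qquad t_i=2\varepsilon(6\varepsilon)^i .$$
For $i=0$ this follows from (5) and admissibility.

For $i\ge1$, put $t=t_{i-1}[\![b]\!]$. The $\Phi$-values of the two intermediate points differ by at most $t$. By (4), the measurement errors differ by at most $2\delta t$. By (6), the inputs of the second subcalls are at distance at most $3t$.

Compare the second subcalls in two steps. First replace the admissible subcall by the reference subcall on the same input. By induction and (7), this changes $\xi_2$ by at most $t_{i-1}[\![b_1]\!]\le2\varepsilon t$. Then change the input to that of the reference run. By (8), this changes $\xi_2$ by at most $3\varepsilon t$. Now (6) gives
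$$[\![\xi-\xi^*]\!]\le(5\varepsilon+2\delta)t\le6\varepsilon t .$$

Both admissible runs are thus within $t_k[\![b]\!]$ of the same reference run, and $2t_k\le c^{-k}$. ∎

### 4. Ideal moves

The *own classes* of a call of $\mathrm{MOVE}_j$ are those of its level-$j$ measurements. Suppose its input is $\mathcal U$-measurable, where $\mathcal U$ contains no own class and no class of a lower level.

The *ideal version* of the call replaces each leaf by the exact leaf for the union of $\mathcal U$ and the own classes used so far. It keeps the perturbation in (2). At level $0$, the ideal and real versions coincide.

**Lemma 4.** The ideal output is measurable for the union of $\mathcal U$ and the own classes, and it has defect $[\![\xi]\!]\le6\delta[\![b]\!]$. The real and ideal outputs can be coupled, with the same $\pi$ and the same past, so that they differ with probability at most $\Theta^{-7/2}$ times the number of MOVE calls involved, including this one.

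*Proof.* Measurability holds by construction. All the estimates above remain valid conditionally on $\pi|_{\mathcal U}$ and the earlier noise. We may therefore take $(x,b)$ to be deterministic. If $b=0$, both outputs equal $x$, so assume $b\ne0$.

At level $0$, the defect is at most $L\|b\|/\lambda_0=\delta\|b\|$. At higher levels, (5) and Lemma 3 bound it by $5\delta\|b\|$ before the perturbation. The perturbation adds at most $\delta\|b\|$, because $\Phi$ is $2\lambda_0$-Lipschitz.

We prove the coupling by induction on $j$. Replace the calls of $\mathrm{MOVE}_{j-1}$ by their ideal versions, one at a time in chronological order. After each replacement, the state depends only on $\mathcal U$ and on the classes of levels $j$ and $j-1$ used so far in this call. The class rule then ensures that the inductive hypothesis applies to the next child.

Call the result the *hybrid run*. By Lemma 1 with $\phi=F_{\mathcal R}$, each of its leaves has relative defect at most $258pc^2\delta\le\varepsilon$, since $p=O(\sqrt c\ln c)$.

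The hybrid run is therefore admissible for the chain that starts from $\mathcal U$ and adds the classes of levels $j$ and $j-1$ as they are used. The ideal run is admissible for the same chain. By Lemma 3 and (3), their outputs before the perturbation satisfy
$$\mathbb E\|x'-\tilde x'\|\le c^{-k}\|b\|/\lambda_j .$$

The total variation distance between Gaussians with means $x',\tilde x'$ and covariance $\sigma^2\mathbf I$ is at most $\|x'-\tilde x'\|/(2\sigma)$. Apply this conditionally on $\pi$ and all earlier noise, with $\sigma=\delta\|b\|/(2\lambda_0\sqrt d)$. The additional probability of disagreement is at most
$$c^{j+6-k}\sqrt d\le\Theta^{-7/2}.\qquad∎$$

### 5. The top level

The *ideal algorithm* uses the ideal version of every call of $\mathrm{MOVE}_J$. For each such call, $\mathcal U$ consists of the classes already used in the epoch at level $J$ or in step 3.

We regard each anchor as attached to its loss, and in this step $n$ indexes losses. An ideal epoch uses only averages over whole classes, over complements of unions of classes, and over all devices. Its new state is therefore a function of the old state, new noise, and the partition *of the losses* induced by the device partition.

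The device partition is new and uniform, so the induced partition is independent of $\pi$ and the old state. By induction, the state at the start of every ideal epoch is independent of $\pi$. Thus $\pi$ is uniform given that state and the device partition, as assumed in Step 2. Moreover, the level-$J$ batches are whole classes, so they always have at least $c^{J+6}$ devices.

**Lemma 5.** Conditionally on its input, the ideal SOLVE has $(F,\bar\lambda)$-defect $[\![\xi]\!]\le\Theta^{-7}\|b\|$. Its iterates satisfy $\bar\lambda[\![x_i-x]\!]\le4\|b\|$.

*Proof.* Put $\nu=\Theta^{-9}\|b\|$. Each measurement made directly by SOLVE has noise at most $\nu$ in $[\![\cdot]\!]$. Also $(3/4)^r\le\Theta^{-9}$.

Let $x^\circ$ be the point with zero $(F,\bar\lambda)$-defect. Define
$$\psi_n=\nabla f_n(z_n)-\nabla f_n(x^\circ),\qquad W^2=\frac{\bar\lambda}{LN}\sum_n\mathbb E\|\psi_n\|^2 .$$
By (3), initially $W\le\|b\|/2$.

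Within an epoch, let $E_i=[\![\Phi(x_i)-\Phi(x^\circ)]\!]$. Lemma 2 with $\mathcal S=\mathcal N$ gives $E_0\le2\|b\|$. Let $\mathcal S$ now be the class measured at iteration $i$. Up to the noise in $\hat u$ and $\hat v$, the second argument of $\mathrm{MOVE}_J$ equals
$$\Phi_{\mathcal S}(x^\circ)-\Phi_{\mathcal S}(x_i)+(\psi_{\mathcal S}-\psi_{\mathcal N}),$$
where $\psi_{\mathcal S}$ is the average of $\psi_n$ over the losses held by $\mathcal S$.

The $\psi_n$ are fixed at the start of the epoch, so $[\![\psi_{\mathcal S}-\psi_{\mathcal N}]\!]\le\delta W$. By Lemma 2, the argument differs from $\Phi(x^\circ)-\Phi(x_i)$ by at most $\delta E_i+\delta W+2\nu$. Lemma 4 then gives
$$E_{i+1}\le\tfrac12E_i+2\delta W+4\nu,\qquad\text{so}\qquad E_r\le4\delta W+10\nu .$$

Each loss lies outside the reserve with probability at most $1/2$, and then it keeps its anchor. On the reserve, (3) applies. The value of $W$ after the epoch therefore satisfies
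$$W_{\rm new}^2\le\tfrac12W^2+\tfrac14E_r^2,\qquad\text{so}\qquad W_{\rm new}\le\tfrac34W+5\nu .$$
Thus $W\le\|b\|$ and $E_i\le3\|b\|$ throughout. With (3), this gives the bound on the iterates.

After $r$ epochs, $W\le21\nu$. The output $x'$ satisfies $\bar\lambda(x^\circ-x')=\psi_{\mathcal N}+\text{noise}$. Since $L/\bar\lambda\le\kappa$,
$$[\![\xi]\!]\le(1+\kappa)(21\sqrt\kappa+1)\nu\le\Theta^{-7}\|b\| .$$

In the small case, the real and ideal algorithms coincide, and the noiseless iteration is a $\frac12$-contraction with fixed point $x^\circ$. The numbers $E_i=\bar\lambda[\![x_i-x^\circ]\!]$ satisfy $E_0\le\|b\|$ and $E_{i+1}\le\frac34E_i+\nu$. Both claims follow. ∎

### 6. Completing the proof

*Error.* Apply Lemma 1 with $\phi=F$, $a=\Theta^{-7}$ and $\rho=8\bar\lambda/\mu\le\Theta^2$. Each ideal stage has $(F,\mu/8)$-defect at most $[\![\hat g]\!]/8$.

Let $g_i=[\![\nabla F(\theta^i)]\!]$. By strong convexity, the noise in $\hat g$ is at most
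$$\nu_i=\kappa(2G+g_i)/\sqrt{N\,\mathsf{SNR}},$$
and $\mu[\![\theta^{i+1}-\theta^i]\!]\le g_i+g_{i+1}$. The definition of the defect now gives
$$g_{i+1}\le\nu_i+\tfrac18(g_i+\nu_i)+\tfrac18(g_i+g_{i+1}).$$
Hence $g_{i+1}\le g_i/2+3\kappa G/\sqrt{N\,\mathsf{SNR}}$, and
$$g_I\le G\big(2^{-I}+6\kappa/\sqrt{N\,\mathsf{SNR}}\big).$$
Now use $F-F(\theta^*)\le\|\nabla F\|^2/(2\mu)$ and Markov's inequality. The ideal algorithm satisfies the stated bound with probability at least $1-\eta$.

*Windows.* A stage makes $O(\sqrt{\kappa c^{6-J}}\ln^3\Theta)$ calls of $\mathrm{MOVE}_J$. Each move at a positive level has $O(2^k\sqrt c\ln c)$ children. Since $J\le q$, a stage contains at most
$$e^{O(q^2)}\sqrt{\kappa/c^j}$$
moves and measurements of level $j$.

A window at level $j<J$ has weight at most $\sqrt{c^{j+8}/\kappa}$, so each such level contributes weight $e^{O(q^2)}$. There are $e^{O(q^2)}\sqrt{\kappa/c^J}$ sweeps, each of weight at most $\sqrt{c^{J+9}/\kappa}$. In the small case there are $O(\sqrt\kappa\ln^2\Theta)$ sweeps, each of weight at most $\sqrt{c^9/\kappa}$. In both cases a stage has total weight at most $\Gamma$.

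*Returning to the real algorithm.* The whole run has at most $\Theta^2$ moves and measurements. A batch at level $j<J$ has hypergeometric size with mean at least $c^{j+7}/4$. It is therefore smaller than $c^{j+6}$ with probability at most $e^{-c}$.

Couple the real and ideal algorithms epoch by epoch, using Lemma 4 whenever the partition gives large enough batches. By Lemma 5, each ideal iterate triggers the abort rule with probability at most $16\Theta^{-4}$. The probability of a small batch, a disagreement or an abort is at most
$$\Theta^2\big(e^{-c}+\Theta^{-7/2}+16\Theta^{-4}\big)\le1/\Theta .\qquad∎$$

## Appendix B: Proof of Theorem 2

We construct a random instance, independent of the selection process, and bound the success probability for each fixed selection sequence. Averaging then gives a fixed instance.

### 1. Assigning the links

Split the devices into two halves, of sizes $\lfloor N/2\rfloor$ and $\lceil N/2\rceil$. Put
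$$\beta_i=\frac{N-m_i+1}N,\qquad s_i=\max\Big\{1,\Big\lfloor\frac N{8m_i}\Big\rfloor\Big\}.$$
Form a chain of links $l=1,\dots,\ell$, divided into $K$ consecutive segments. Segment $i$ has $2\lceil2\beta_i^{-1}\ln(2K/\eta)\rceil$ links.

A link $l$ in segment $i$ is held by an independent uniform set $\mathcal A_l$ of $s_i$ devices. This set is drawn from the first half if $l$ is odd, and from the second half otherwise. No device holds two adjacent links. Define
$$\kappa_l=\frac{(\kappa-1)|\mathcal A_l|}{2N}\ge\frac{\kappa}{64m_i}.$$

Let $p_0=0$. Put $p_t=p_{t-1}+1$ if a device of $\mathcal B^t$ holds link $p_{t-1}+1$, and $p_t=p_{t-1}$ otherwise.

Let $\mathcal W_i$ be the set of devices selected in window $i$ before its last round, so $|\mathcal W_i|<m_i$. If $s_i\ge2$, each set $\mathcal A_l$ in segment $i$ misses $\mathcal W_i$ with probability at least $1/2$. If $s_i=1$, at least a fraction $\beta_i$ of one of the halves lies outside $\mathcal W_i$.

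Thus, with probability at least $1-\eta/2$, every segment $i$ has a link whose holders miss $\mathcal W_i$. Since $p_t$ increases by at most one per round, induction shows that segment $i$ is not finished before the last round of window $i$. On this event, $p_t<\ell$ until window $K$ is complete.

### 2. The losses

Let $e_0,\dots,e_\ell$ be a uniformly random orthonormal system. For $0\le l\le\ell$, let $\sigma_l$ be the larger of $\kappa_l^{-1/2}$ and $\kappa_{l+1}^{-1/2}$, omitting undefined terms. Set
$$\vartheta_l=1-(1+\sigma_l)^{-2}\quad(l<\ell),\qquad\vartheta_\ell=1,$$
$$P_0=1,\qquad P_l=\frac{P_{l-1}}{(1+\sigma_{l-1})^3(1+\sigma_l)^2}.$$
Define $x_l=\sqrt{\vartheta_lP_l}$, $v_l=\sqrt{P_l/\vartheta_l}$, and
$$\theta^*=\sum_{l=0}^\ell x_le_l,\qquad g_l=(v_{l-1}-x_{l-1})e_{l-1}-v_le_l .$$
Since $v_\ell=x_\ell$,
$$\theta^*+\sum_{l=1}^\ell g_l=v_0e_0.\tag{9}$$

Put $\alpha_l=\langle g_l,\theta^*\rangle=(1-\vartheta_{l-1})P_{l-1}-P_l$. The definitions give
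$$\frac{\|g_l\|^2}{\kappa_l}\le(1-\vartheta_{l-1})P_{l-1}\frac{\sigma_{l-1}}{1+\sigma_{l-1}}+P_l\big((1+\sigma_l)^2-1\big)=\alpha_l.\tag{10}$$
The losses are
$$f_n(z)=\tfrac12\|z\|^2-v_0\langle e_0,z\rangle+\sum_{l:\,n\in\mathcal A_l}\frac N{|\mathcal A_l|\,\alpha_l}\Big(\langle g_l,z\rangle-\frac{\alpha_l}2\Big)_+^2 .$$

The vectors $g_l$ held by one device are orthogonal. By (10), each $f_n$ is therefore $1$-strongly convex and $\kappa$-smooth. By (9), $\nabla F(\theta^*)=0$. Taking the inner product of (9) with $\theta^*$ gives $\|\theta^*\|^2\le v_0x_0=1$. For a suitable $C$,
$$x_\ell=\sqrt{P_\ell}\ge\prod_{l=1}^\ell(1+\kappa_l^{-1/2})^{-5}\ge e^{-\Lambda}.$$

Put $a=x_\ell/(2\kappa)$. From (10), $\alpha_l/\|g_l\|\ge v_l/\kappa_l\ge4a$. So link $l$ contributes neither a value nor a gradient at any point $z$ with $|\langle e_{l-1},z\rangle|\le a$ and $|\langle e_l,z\rangle|\le a$.

### 3. Hiding the last direction

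We may postpone the queries of an unselected device until it is next selected, since this changes no message. Fix the algorithm's randomness and the sets $\mathcal A_l$.

For a device selected in round $t$, let $p=p_{t-1}+1$ if it holds that link, and $p=p_{t-1}$ otherwise. In both cases it does not hold link $p+1$.

Consider the *truncated run*, in which this device's queries are answered using only links $l\le p$. By induction, these queries and their answers are functions of $e_0,\dots,e_p$. An output made in round $t$ is a function of $e_0,\dots,e_{p_t}$.

Given $e_0,\dots,e_p$, each later $e_j$ is uniform on the unit sphere of their orthogonal complement. For each such query or output $z$, concentration on the sphere gives
$$\Pr\big(|\langle e_j,z\rangle|>a\big)\le2\exp\Big(-\frac{(d-\ell-1)a^2}{2D^2}\Big).$$
Take a union bound over devices, query numbers, $p$ and $j$, and over the output. If
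$$d\ge\ell+1+CD^2\kappa^2e^{2\Lambda}\ln(NQ\ell/\eta),$$
then with probability at least $1-\eta/2$ none of these events occurs.

In that case all the omitted links are inactive, so the true and truncated runs agree. On the event from Step 1, any output $z$ made before window $K$ is complete has $|\langle e_\ell,z\rangle|\le a$. Hence
$$\|z-\theta^*\|\ge x_\ell-a\ge e^{-\Lambda}/2.\qquad∎$$
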